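# Coded Broadcast at Capacity with Near-Minimum Delay in Sparse Networks under Homogeneous Reversible Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all-to-all broadcast in cell partitioned mobile networks. Under IID mobility, capacity and minimum delay are known to be nearly achievable together. We show that this requires only spatial homogeneity, and not fast mixing. Let $N$ nodes move independently according to any reversible, vertex-transitive, ergodic Markov chain, with at most polylogarithmically many nodes per cell on average. Assume that the number of cells and the single packet flooding time are polynomially bounded. We prove that random linear coding, with a randomly chosen transmitter in each cell, achieves any fixed fraction less than one of the exact broadcast capacity, with delay within a polylogarithmic factor of the minimum possible at any rate. Buffers are unlimited, coding headers are not charged, and a packet may miss its deadline with probability $1/N$. The result covers symmetric random walks and Lévy flights on tori of any dimension. We also construct a reversible but inhomogeneous mobility, with uniform node density, whose capacity-delay tradeoff is polynomial for every coding scheme. The analysis rests on a new theorem showing that flooding among homogeneous random walks survives adversarial blocking of contacts.

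## I. Introduction

We study whether a mobile wireless network must give up delay in order to broadcast at full rate. For unicast traffic, mobility raises throughput [2], at a large cost in delay [3], [4]. Talak, Karaman and Modiano [1] found that broadcast behaves differently. Under IID mobility, flooding one packet at a time comes within logarithmic factors of both capacity and minimum delay.

That scheme works because IID mobility floods a packet in about the time a node needs for $\log N$ contacts. When nodes move locally, flooding takes polynomially longer, and serving one packet at a time loses a polynomial factor in rate. Many packets must then travel at once. They compete for the same contacts, and a packet that misses a contact may lose its fast route altogether. The question is whether the absence of a tradeoff is a feature of broadcast or only of IID mobility.

We consider $N$ nodes in $C$ cells, with one transmission per cell per slot. The nodes move independently according to a symmetric, ergodic Markov chain. Let $\lambda^*$ be the broadcast capacity, and let $T$ be the time that flooding needs to take one packet to one given node in an otherwise empty network. No scheme has delay below $T$.

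Our main result is that rate $(1-\epsilon)\lambda^*$ and delay $T\,\mathrm{polylog}\,N$ are achieved together whenever the chain is *homogeneous*, that is, vertex-transitive. We assume that $N/C$ is at most polylogarithmic, which includes the whole sparse regime of [1], and that $C$ and $T$ are polynomial in $N$. One scheme works for all these chains, and it needs only an upper estimate of $T$. We also show that homogeneity cannot be dropped. Table I summarizes the results.

**Table I. Rate and delay in sparse networks**

| Mobility | Rate | Delay |
|---|---|---|
| Any symmetric chain, any scheme (Theorems 1, 2) | at most $(1+o(1))\lambda^*$ | at least $T$ |
| IID, uncoded flooding [1] | $\Theta(\lambda^*/\log N)$ | order-optimal |
| Any homogeneous chain satisfying (1), coded flooding (Theorem 4) | $(1-\epsilon)\lambda^*$ | $T\,\mathrm{polylog}\,N$ |
| One inhomogeneous chain, any scheme (Theorem 5) | at least $N^{-1/14}\lambda^*$ | at least $N^{1/14}T$ |

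The power of $\log N$ in our delay bound is large, and we have not tried to reduce it. For IID mobility, the delay bound of [1] is sharper at its lower rate.

The proof never computes $T$. With coding, the task is to show that an adversary who knows all trajectories cannot hold back a flood by blocking contacts at a rate below capacity. We first show that nearby nodes can always be reconnected after an interruption. We then split the law of the flooding path recursively into a few critical moves and shorter paths, and show that a modest wait supplies a replacement for each critical move. This loses a polylogarithmic factor in rate. We recover that factor by applying the argument to many thin, overlapping subsets of the nodes.

### A. Previous Work

Capacity-delay tradeoffs were established for unicast under IID mobility [3] and random walks [4], and were studied for multicast under IID mobility in [5]. The closest work on broadcast is [1].

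Single packet flooding has been analyzed for Markov evolving graphs [6] and for random walks on grids and tori [7]–[9]. On the sparse planar grid it takes time $\tilde\Theta(C/\sqrt N)$ [7], far below the mixing time of the walk. These works do not limit the amount of data exchanged in a contact. Chen, Shakkottai and Andrews [10] spread $k$ messages without coding in time $O(k\log^2N)$, in a connected network of planar random walkers. They require $k$ to exceed the mixing time. We make no comparison with the mixing time.

Random linear coding [11] attains the minimum cut of the time-expanded network [12], so the difficulty lies in bounding that cut. Haeupler [13] obtains pipelining from an exponential tail bound on the flooding time, which he verifies under connectivity or cut conditions that hold in every round. Sparse mobile networks need not satisfy these conditions, since nodes can stay isolated for long periods and flooding can depend on rare jumps. Even in static networks, throughput does not determine completion time [14].

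We borrow several techniques. Spread measures and the extraction of a small kernel come from [15]–[17]. The entropy estimate in Lemma 2 follows [18]. The replacement of one cell at a time in Section V is in the style of McDiarmid [19].

### B. Organization

Section II gives the model, and Section III the limits on rate and delay. Section IV proves that flooding survives blocked contacts. Section V uses this to analyze the coded flooding scheme. Section VI constructs a mobility with a tradeoff, and Section VII concludes. Four technical lemmas are proved in the Appendix.

## II. System Model

There are $N$ nodes and $C$ cells, and $d=N/C$ is the density. Time is slotted. The node positions are independent stationary Markov chains with a common transition matrix $P$, which is symmetric, irreducible and aperiodic. We call such a chain a *walk*.

The mobility is *homogeneous* if any cell can be mapped to any other by a permutation of the cells that preserves $P$. IID mobility is homogeneous. So is every walk on a discrete torus with a symmetric step distribution.

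Packets are symbols of a finite alphabet. They arrive at each node as a Poisson process of rate $\lambda$, independently of the motion. In each slot, one node per cell may transmit one symbol, and all nodes in that cell receive it. The symbol may be any function of what the transmitter holds, and buffers are unlimited. The schedule and the coding functions do not depend on packet contents and are known to the receivers. In particular, headers are not charged. Our lower bounds also allow these choices to depend on future motion.

A scheme *achieves rate $\lambda$ and delay $D$* if each packet, with probability at least $1-1/N$, can be recovered by every node within $D$ slots of its arrival. The flooding scheme of [1] permits the same loss probability.

In *single packet flooding*, a node becomes informed when it shares a cell with a node informed before that slot. Let $T$ be the least $t$ such that flooding from node 1 reaches node 2 within $t$ slots with probability at least $0.9$.

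For homogeneous mobility we assume, for a fixed $\beta\ge1$, that
$$N^{-\beta}\le d\le\log^\beta N,\qquad T\le N^\beta. \tag{1}$$
Throughout, $N$ is large. We write w.h.p. for probability $1-N^{-\omega(1)}$, so polynomially many such events hold together w.h.p.

## III. Fundamental Limits: Capacity and Minimum Delay

A *cut* is a sequence of node sets $I_0\subseteq I_1\subseteq\dots\subseteq I_D$. A transmission in slot $t$ *crosses* the cut if its transmitter is in $I_t$ and some receiver is outside $I_{t+1}$.

**Lemma 1.** *Among the packets that arrive at nodes of $I_0$, a node outside $I_D$ can recover by time $D$ at most as many as there are crossing transmissions.*

*Proof.* Fix the contents of all other packets. By induction on $t$, everything held at time $t$ by nodes outside $I_t$ is a function of the crossing symbols. A function of $k$ symbols cannot determine more than $k$ arbitrary symbols. ∎

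### A. Capacity

Let
$$\mu=1-\frac CN\Big(1-\big(1-\tfrac1C\big)^N\Big),\qquad \lambda^*=\frac{\mu}{N-1}.$$
When every occupied cell has a transmitter, $N\mu$ is the expected number of receivers in a slot. We have $\mu\le d$ and $\mu=\Theta(\min\{d,1\})$.

**Theorem 1.** *For every mobility $P$, each rate $\lambda<\lambda^*$ is achievable with some finite delay and alphabet. No rate above $\lambda^*N/(N-1)$ is achievable.*

*Proof.* In $t$ slots, some node $j$ receives at most $\mu t$ symbols in expectation. Apply Lemma 1 to the constant cut consisting of all other nodes. This gives $(N-1)\lambda(1-1/N)(t-D)\le\mu t$. Now let $t\to\infty$.

Conversely, choose a uniformly random transmitter in each cell. By symmetry and the ergodic theorem, $j$ hears each other node at rate $\lambda^*$. It therefore suffices for each node to send random linear combinations of long batches of its own packets, over a large field. ∎

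The bound in [1, Theorem 1] has the same order, but its explicit constant does not hold for coded schemes. At $d=1$ we have $\mu\to1/e$, which exceeds the value $(1-1/e)/2$ given there.

### B. Minimum Delay

**Theorem 2.** *At any positive rate, every achievable delay is at least $T$.*

*Proof.* A packet arriving at node 1 cannot affect what node 2 holds before flooding would reach node 2. The arrival time is independent of the stationary motion, and $1-1/N\ge0.9$. ∎

## IV. Flooding Time with Blocked Contacts

In this section and the next, $P$ is homogeneous and (1) holds. Fix the polylogarithmic parameters
$$\ell=\lceil\log^{\beta+2}N\rceil,\quad H=\ell^3,\quad A=H^4,\quad L=A^3,\quad K=L^4,$$
and let $\rho=d/K$.

A *marked walk* is a walk, indexed by all integer times, in which each slot is independently marked with probability $1/\ell$. Marks represent permission to transmit. Let $\nu$ be $C$ times the law of a stationary marked walk. A *population of density $\rho$* is a Poisson process of marked walks with intensity $\rho\nu$. It can be split into independent populations whose densities sum to $\rho$.

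The *cost* of a cut in a population is the number of pairs (cell, slot $t$) containing both a marked node of $I_t$ and a node outside $I_{t+1}$.

**Theorem 3.** *Let $P$ be homogeneous and satisfy (1). There is $c_1=c_1(\beta)$ such that the following holds whenever $T\log^{c_1}N\le D_0\le N^{\beta+1}$. In a population of density $\rho$, w.h.p. every cut in which $I_0$ is nonempty and $I_{D_0}$ omits a node has cost at least $\rho D_0/L^2$.*

Here $T$ is the flooding time of the original network, which is $K$ times denser. It will be important that the loss $L^2$ is much smaller than $K$.

### A. Time Scale and Distance

Let $\zeta_1,\dots,\zeta_C$ be the eigenvalues of $P$, and set
$$h(t)=\frac1C\sum_i|\zeta_i|^t,\qquad g(t)=\sum_{0\le s<t}h(2s),$$
with $h(0)=1$. By homogeneity and the spectral theorem, $P^t(v,v')\le h(t)$, with equality when $v=v'$ and $t$ is even. The function $h$ is nonincreasing, log-convex and at least $1/C$. Hence
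$$h(s)\le C^{1-s/t}h(t)\qquad(0\le s\le t). \tag{2}$$

Let $U$ count the meetings, in $t$ consecutive slots, of two independent walks of which at least one is stationary. They meet in a given slot with probability $1/C$. Given a meeting, they are together $s$ slots later with probability $h(2s)$. Therefore
$$\mathbb P[U\ge1]\le\frac{2t}{Cg(t)},\qquad \mathbb E[U^2]\le\frac{2t\,g(t)}C. \tag{3}$$
The first bound follows by counting the expected meetings in $2t$ slots.

Let $\tau$ be the least $t$ with $\rho t/g(t)\ge L$. It exists because this ratio tends to $N/K$. Write $G=g(\tau)$. By minimality,
$$L\le\rho\tau/G\le2L,\qquad h(2\tau)\le G/\tau\le\rho/L,\qquad\tau\ge L. \tag{4}$$
The intervals $[k\tau,(k+1)\tau)$ are called *windows*.

A node in cell $v$ at time $t$ is at the *site* $(v,\,t\bmod2)$. For an integer $S\ge2$, define
$$\delta_S\big((v,i),(v',i')\big)=\big\|P^{S-i}(v,\cdot)-P^{S-i'}(v',\cdot)\big\|_{TV}.$$
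This is a pseudometric on sites, and it is nonincreasing in $S$.

**Lemma 2.** *The probability that a walk moves $\delta_S$-distance more than $r$ from its initial site within $u$ steps is at most $r^{-1}\sqrt{\ell u/S}$.*

A *chain with $k$ handovers* consists of distinct nodes $i_0,\dots,i_k$ and slots $t_1<\dots<t_k$ such that $i_{j-1}$ meets $i_j$ in slot $t_j$. Put $Q=(2KL)^{23}$.

**Lemma 3.** *In the original network, w.h.p. every chain within a given window has fewer than $Q$ handovers. Moreover, $\tau\le QT$.*

These lemmas are proved in Appendices A and B.

Let $n$ be the least power of two with $n\ge Q\lceil(T+1)/\tau\rceil$, so that $n\tau=O(Q^2T)$. For $t\ge1$ put
$$W(t)=K^2\tau t,\qquad\Phi(t)=16A\ell^2\,W(t)(1+\log_2t),$$
and let $\Phi(0)=0$. Let $D_1$ be the largest multiple of $10\tau$ with $\ell D_1\le D_0$. We choose $c_1$ large enough that $D_1\ge10\Phi(n)$. Then $\ell D_1\ge D_0/2$ and $\rho D_0\ge K^2$.

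### B. Connecting Nearby Nodes

There is a *link* from $a$ to $b$ in a window if they meet in at least $G/A$ slots of that window in which $a$ is marked. Suppose some windows are declared *blocked*, along with all their slots. We say that $a$ *reaches* $b$ in a time interval if $a=b$, or if a sequence of links leads from $a$ to $b$ through strictly increasing unblocked windows inside the interval.

**Lemma 4.** *Let $t\ge H^2\tau$ and $0\le\sigma,\sigma'\le t/H$, with $t+\sigma+\sigma'$ even, and let $v$ be a cell. Take the following independent objects:*

- *a marked walk $a$, run forward from the law $P^\sigma(v,\cdot)$ at time $t_0$;*
- *a walk $b$, run backward from the law $P^{\sigma'}(v,\cdot)$ at time $t_0+t$;*
- *$H$ populations, each of density $\rho'=\rho/(4H\ell)$.*

*With probability $1-O(\ell/H)$, node $a$ reaches $b$ in $[t_0,t_0+t)$ for every choice of blocked windows that covers fewer than $t/(4H)$ slots of this interval.*

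The proof is a second moment calculation, given in Appendix C.

Call a marked trajectory $a$ *forward-good at $t_0$* if, for every power of two $t\in[H^2\tau,D_1]$, the event in Lemma 4 has conditional probability at least $0.9$ given $a$. Here $v$ is the cell of $a$ at $t_0$, and $(\sigma,\sigma')=(0,2\tau)$. Define *backward-good at $t_1$* in the same way for $b$, using intervals that end at $t_1$ and $(\sigma,\sigma')=(2\tau,0)$.

These properties depend only on the node's own trajectory, during the next or the previous $D_1$ slots respectively. By Markov's inequality and a union bound over $t$, each has probability at least $0.99$, whatever the current cell.

**Lemma 5.** *In a population of density $\rho$, the following holds w.h.p. for all nodes $a,b$ and all $t_0,t_1\in[0,D_0]$ with $t=t_1-t_0\in[A\tau,D_1]$. Suppose that $a$ is forward-good at $t_0$, that $b$ is backward-good at $t_1$, and that their sites $x,y$ at these times satisfy $\delta_S(x,y)\le1/2$ for some $S\le t/A$. Then $a$ reaches $b$ in $[t_0,t_1)$ whenever at most $t/A$ slots of this interval are blocked.*

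*Proof.* By the Mecke formula and a union bound over times, it suffices to fix the trajectories $a,b$ and show that an independent population connects them w.h.p. Split that population into $\ell$ groups, each consisting of $4H$ populations of density $\rho'$. We show that each group succeeds with probability at least $1/4$.

Write $x=(v,i)$ and $y=(v',i')$, and choose a power of two $t'\in(t/8,t/4]$. In one population, retain a node that is in cell $z$ at time $t_0+t'$ with probability $10P^{2\tau}(v,z)/\rho'$. This is at most one by (4). With probability $1-e^{-10}$ some node is retained. A uniformly chosen retained node $a'$ is a two-sided marked walk with law $P^{2\tau}(v,\cdot)$ at that time. From a second population, obtain in the same way a node $b'$ with law $P^{2\tau}(v',\cdot)$ at time $t_1-t'$.

Use $H$ further populations for each of the connections $a\to a'$, $a'\to b'$ and $b'\to b$. By goodness, the first and the last each fail with probability at most $0.1$.

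For the middle connection, let $a'$ take $S-i$ more steps. Its law is then within total variation distance $1/2$ of $P^{2\tau+S-i'}(v',\cdot)$. Apply Lemma 4 at $v'$, with $\sigma=2\tau+S-i'$, $\sigma'=2\tau$ and length $t-2t'-S+i$. The parity condition holds because $t+i-i'$ is even. This connection therefore fails with probability at most $1/2+o(1)$.

All three intervals have length at least $t/8$, so each tolerates $t/A$ blocked slots. A group thus succeeds with probability at least $1/4$, and all groups fail with probability at most $(3/4)^\ell$. ∎

### C. Decomposing the Flooding Path

A *ticket* is a triple $e=(J,x,y)$, where $J$ is a dyadic subinterval of $\{0,\dots,n-1\}$ and $x,y$ are sites. It represents a move from $x$ to $y$ within $u_J=10|J|\tau$ slots. Its *type* is $(u_J,x,y)$. For each cell $v$ we add two terminal tickets,
$$e_v^-=\big([-n,0),(v,0),(v,0)\big),\qquad e_v^+=\big([n,2n),(v,0),(v,0)\big).$$

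A pair of tickets $(J,x,y),(J',x',y')$ is *compatible* if $J$ lies entirely before $J'$ and
$$\delta_S(y,x')\le\tfrac14\quad\text{for }S=\ell^2\max\{u_J,u_{J'}\}.$$
A *route* from $e$ to $e'$ is a possibly empty sequence $e_1,\dots,e_k$ such that consecutive members of $e,e_1,\dots,e_k,e'$ are compatible. We identify a route with its set of tickets.

The *$u$-skeleton* of a walk observed for $u$ steps is a sequence of sites. It starts with the initial site. Each further point is the first later site at $\delta_{\ell^2u}$-distance more than $1/8$ from the preceding point. By Lemma 2, each further point exists with conditional probability at most $1/2$.

Start a walk at $x$ and choose $k$ uniformly from $\{0,\dots,\ell-1\}$. Stop at skeleton point number $k$, or after $u$ steps if there is no such point. Let $\Gamma_u(x,\cdot)$ be the law of the stopping site. A nonterminal ticket has *weight*
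$$w(J,x,y)=\ell^2d\,\Gamma_{u_J}(x,y).$$
A random set $R$ of tickets is *$\theta$-spread* if, for every set $F$,
$$\mathbb P[F\subseteq R]\le\prod_{e\in F}\theta\, w(e).$$

The *gap* of a pair of tickets is the number of integers strictly between their intervals. Its *size* is zero if the pair is compatible, and is the gap otherwise. A pair is *feasible* if it is compatible, or if it has gap $t\ge1$ and admits a $\theta(t)$-spread random route, where
$$\theta(t)=2(1+1/\ell)^{\log_2(n/t)}\le3.$$

**Lemma 6.** *For all cells $v,v'$ there is a cell $z$ such that $(e_v^-,e_z^+)$ and $(e_z^-,e_{v'}^+)$ are feasible.*

*Proof.* Let $T'\in\{T,T+1\}$ be even. With probability at least $0.9$, the original network has a chain from node 1 to node 2 within $T'$ slots. Choose one. By Lemma 3 we may assume that it has fewer than $Q$ handovers in each window.

Give a handover in window $k$ the index $Qk$ plus the number of earlier handovers in that window. These indices increase strictly and are less than $n$.

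Consider an intermediate node, which receives the packet at index $p$ and passes it on at index $p'$. Choose a dyadic interval $J\subseteq[p,p')$ with $|J|\ge(p'-p)/4$. Both indices are within $4|J|$ of $\min J$. Hence both handovers lie in a time interval of length $u_J$ that is determined by $J$ alone. Take the node's $u_J$-skeleton on that interval. Let $x$ and $y$ be the latest skeleton points at the times of the two handovers, and assign the node the ticket $(J,x,y)$.

Each handover site is within $1/8$ of the corresponding skeleton point, so consecutive tickets are compatible. W.h.p., the skeletons of all nodes for all $J$ have at most $\ell$ points. By Lemma 2, with probability $1-o(1)$, node 1 stays within $1/8$ of its site at time $0$ and node 2 stays within $1/8$ of its site at time $T'$, both at scale $S=10\ell^2n\tau$.

Let $\mathcal E$ be the intersection of all these events, so that $\mathbb P[\mathcal E]\ge0.9-o(1)$. On $\mathcal E$ we obtain a route from $e_v^-$ to $e_z^+$, where $v$ is the initial cell of node 1 and $z$ is the final cell of node 2.

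By homogeneity, a skeleton point with a given number lies in a given cell with probability at most $1/C$. By the strong Markov property, a given node therefore has $x$ and then $y$ among its first $\ell$ skeleton points, possibly as the same point, with probability at most $\ell^2\Gamma_{u_J}(x,y)/C$. Distinct tickets use distinct nodes, which are independent of each other and of nodes 1 and 2. Summing over these nodes gives
$$\mathbb P[\mathcal E,\ F\subseteq R\mid v,z]\le\prod_{e\in F}w(e).$$

Call $(v,z)$ good if $\mathbb P[\mathcal E\mid v,z]\ge1/2$. For a good pair, the route conditioned on $\mathcal E$ is 2-spread, so $(e_v^-,e_z^+)$ is feasible. More than half of all pairs are good. By homogeneity, each cell is the first member of more than $C/2$ good pairs and the second member of more than $C/2$. The required $z$ therefore exists. ∎

Let $(e,e')$ be feasible of size $t\ge1$. A *kernel* for this pair is a subset $F$ of a route from $e$ to $e'$, with $|F|\le\ell^2$, such that all consecutive pairs in the sequence $e,F,e'$ are feasible of size at most $t/2$.

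**Lemma 7.** *Every feasible pair of positive size admits a 6-spread random kernel.*

*Proof.* Let $R$ be a $\theta(t)$-spread route, and let $\mathcal B$ be the event that $R$ contains no kernel. It suffices to prove $\mathbb P[\mathcal B]\le1/2$. We can then condition on the complement and choose a kernel inside $R$.

Suppose that $\mathbb P[\mathcal B]>1/2$. Record the last ticket of $R$ whose interval starts in the first half of the gap, and the first ticket whose interval does not, whenever these exist. There are polynomially many possible records. Some record $F_0$ therefore occurs on an event $\mathcal B'\subseteq\mathcal B$ of probability $N^{-O(1)}$.

Put $\theta'=(1+1/\ell)\theta(t)$. Among sets $F$ of tickets of positive weight, choose one that maximizes
$$\frac{\mathbb P[\mathcal B',\ F\subseteq R]}{\prod_{f\in F}\theta'w(f)}.$$
The maximum is at least $\mathbb P[\mathcal B']$, the value for the empty set. It is at most $(1+1/\ell)^{-|F|}$, because $R$ is $\theta(t)$-spread. Hence $|F|=O(\ell\log N)$ and $|F\cup F_0|\le\ell^2$.

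Condition on $\mathcal B'$ and on $F\subseteq R$. By maximality, $R\setminus F$ is now $\theta'$-spread. So is the part of $R$ between any two consecutive members of $e,F\cup F_0,e'$. By the choice of $F_0$, each such pair is compatible or has gap $t'\le t/2$, and in the latter case $\theta'\le\theta(t')$. Thus $F\cup F_0$ is a kernel contained in $R$, which contradicts $\mathcal B'\subseteq\mathcal B$. ∎

### D. Finding Rides

A node makes a *ride of type $(u,x,y)$* if it is at $x$ and backward-good at some time $s$, and is at $y$ and forward-good at some time in $[s,s+u]$.

We give each kernel of a pair of size $t$ a timetable. Divide an auxiliary time axis, starting at zero, into numbered *slabs* of length $8AW(t)$. Let $t_0,\dots,t_m$ be the sizes of the consecutive pairs formed by the kernel. Leave an interval of length $\Phi(t_0)$ free, and give the next complete slab to the first ticket. Then leave $\Phi(t_1)$ free, give the next complete slab to the second ticket, and so on.

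Since $\sum t_i\le t$ and $t_i\le t/2$, the total length is at most
$$\sum_i\Phi(t_i)+16A\ell^2W(t)\le\Phi(t). \tag{5}$$
In particular, only the first $\ell^3$ slabs are used.

**Lemma 8.** *In a population of density $\rho$, the following holds w.h.p. For every feasible pair of size $t\ge1$ and all times $s_1,\dots,s_{\ell^3}\in[0,D_0]$, there is a kernel such that each of its tickets has a ride of its type within $[s_k,s_k+W(t)]$, where $k$ is the ticket's slab.*

*Proof.* There are $\exp(O(\ell^3\log N))$ choices of the pair and the times. Fix one, and split the population into $\ell^4$ groups. It suffices to show that each group succeeds with probability at least $1/2$.

Within a group, take a separate population of density $\rho''=\rho/\ell^8$ for each slab $k$, each value of $u$, and each parity. For that population choose $r\ge W(t)/(3u)$ starting times of the given parity, spaced $2u$ apart, in $[s_k,s_k+W(t)-u]$. At each starting time, apply to each node the stopping rule that defines $\Gamma_u$, with an independent choice of the skeleton number.

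For a label $\xi=(k,u,x,y)$, let $X_\xi$ count the resulting rides of type $(u,x,y)$, and let $m_\xi=\mathbb E X_\xi$. By the Markov property at the two ends of a ride,
$$m_\xi\ge\tfrac12\,r\rho''\,\Gamma_u(x,y). \tag{6}$$

Counts from different populations are independent. Within one population, a node produces at most one label per starting time. After stopping, it is in a prescribed cell at a later starting time with probability at most $h(u)\le h(2\tau)$. The covariance formula for Poisson sums, together with (4) and (6), gives
$$\mathbb E[X_\xi X_{\xi'}]\le\Big(1+\frac{4h(2\tau)}{\rho''}\Big)m_\xi m_{\xi'}+m_\xi\mathbf 1_{\xi=\xi'}\le(1+\ell^{-3})m_\xi m_{\xi'}+m_\xi\mathbf 1_{\xi=\xi'}.$$

Let $F$ be the set of labels of the random kernel from Lemma 7. At most $10t\tau/u$ tickets in the gap have a given type $(u,x,y)$. The probability that $F$ contains a given set of labels is therefore at most the product, over those labels, of
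$$\bar w_\xi=60\ell^2d\,(t\tau/u)\,\Gamma_u(x,y).$$
By (6), $\bar w_\xi/m_\xi\le360\ell^{10}/K\le\ell^{-3}$.

Set $Y=\mathbb E_F\prod_{\xi\in F}X_\xi/m_\xi$. A kernel has at most one label per slab, so $\mathbb EY=1$. With $F'$ an independent copy of $F$,
$$\mathbb EY^2\le(1+\ell^{-3})^{\ell^2}\,\mathbb E\prod_{\xi\in F\cap F'}\Big(1+\frac1{m_\xi}\Big)\le(1+\ell^{-3})^{\ell^2}\,\mathbb E\prod_{\xi\in F}\Big(1+\frac{\bar w_\xi}{m_\xi}\Big)\le2.$$
The second inequality follows by expanding the product over subsets of $F$. Hence $\mathbb P[Y>0]\ge1/2$. ∎

### E. Proof of Theorem 3

Assume the conclusions of Lemmas 5 and 8. Divide $[0,\ell D_1)$ into $\ell$ epochs of length $D_1$. By the Markov property and the Chernoff bound, w.h.p. every node is forward-good at the start of at least $0.9\ell$ epochs, and backward-good at the end of at least $0.9\ell$ epochs. Assume this too. The rest of the proof is deterministic.

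Suppose that a cut has cost less than $\rho D_0/L^2$, with $a\in I_0$ and $b\notin I_{D_0}$. Block every window in which the cost is at least $G/A$. In an unblocked window, a link from a member of the cut forces its receiver into the cut by the end of the window. We obtain a contradiction by showing that $a$ reaches $b$.

By (4), the number of blocked slots is at most
$$\frac{A\tau}G\cdot\frac{\rho D_0}{L^2}\le\frac{2AD_0}L\le\frac{\ell D_1}{200A}.$$
At least half of the epochs therefore have at most $D_1/(100A)$ blocked slots. In one of these, $a$ is forward-good at the start and $b$ is backward-good at the end. Measure time from the start of this epoch.

*A clock that discounts blocked slots.* Let $Z(s)$ be the number of blocked slots in $[0,s)$. For integers $0\le\kappa\le D_1/2$ put
$$\psi(\kappa)=\min\{s:\ s-4AZ(s)=\kappa\}.$$
This exists and is at most $\kappa+D_1/25$. If $\kappa<\kappa'$ and $\Delta=\psi(\kappa')-\psi(\kappa)$, then
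$$\Delta\ge\kappa'-\kappa,\qquad Z(\psi(\kappa'))-Z(\psi(\kappa))\le\Delta/(4A). \tag{7}$$

*Expanding a feasible pair.* Take a feasible pair of size $t$, and a clock interval in $[0,D_1/2]$ of length $\Phi(t)$ that starts at an integer. We claim that the pair has a route with the following properties.

- Each ticket $(J,x,y)$ has a width $W$ with $\ell^2u_J\le W\le W(n)$, a clock time $\kappa$, and a ride of its type within $[\psi(\kappa),\psi(\kappa)+W]$.
- The intervals $[\kappa-4AW,\kappa+4AW]$ lie in the given clock interval, in order and with disjoint interiors.

For size zero, take the empty route. Otherwise, lay out the slabs from the start of the clock interval, and apply Lemma 8 with $s_k$ equal to $\psi$ of the midpoint of slab $k$. Give the tickets of the resulting kernel width $W(t)$. Expand the smaller pairs by induction in the free intervals of the timetable. Everything fits by (5), which proves the claim.

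*Joining the rides.* Let $v$ be the cell of $a$ at time $0$, and $v'$ the cell of $b$ at time $D_1$. Take $z$ from Lemma 6. Expand $(e_v^-,e_z^+)$ within $[0.1D_1,0.2D_1]$, and $(e_z^-,e_{v'}^+)$ within $[0.3D_1,0.4D_1]$. Regard $a$ as a ride of width $W(n)$ that ends at time $0$.

Consider two consecutive rides, with widths $W,W'$ and clock times $\kappa<\kappa'$. By (7), $\Delta\ge4A(W+W')$. The time $t$ from the end of the first ride to the start of the second is at least $\Delta-W\ge\Delta/2$. The number of blocked slots between them is at most
$$\Delta/(4A)+W'\le\Delta/(2A)\le t/A.$$

If both rides belong to the same route, their sites are within $1/4$ at a scale $S\le W+W'\le t/A$. Otherwise their clock times differ by at least $0.1D_1\ge8AW(n)$. In that case, compatibility with the terminal tickets and the triangle inequality put their sites within $1/2$ at scale $10\ell^2n\tau\le W(n)\le t/A$. This remains true when a route is empty. In both cases, Lemma 5 shows that the first rider reaches the second.

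The last ride ends before $D_1/2$. Its final site is within $1/2$ of the site of $b$ at time $D_1$, again at scale $10\ell^2n\tau$, so Lemma 5 applies once more. Thus $a$ reaches $b$. ∎

## V. Coded Flooding Scheme

The scheme applies random linear network coding [11] to batches. Packets are elements of a field of size $q$.

> **Coded flooding.** Divide time into frames of $D$ slots. The packets that arrive in one frame form the batch that is served in the next.
>
> 1. In every slot, each occupied cell chooses a uniformly random transmitter.
> 2. The transmitter sends a uniformly random linear combination of the symbols it holds for the current batch.
> 3. At the end of the frame, every node decodes and the batch is discarded.

**Theorem 4.** *Fix $\beta\ge1$ and $0<\epsilon<1$. There is $c=c(\beta)$ such that the following holds for all sufficiently large $N$ and every homogeneous mobility satisfying (1). If $T\log^cN\le D\le N^{\beta+1}$ and $q\ge N^3D^2$, then coded flooding achieves rate $(1-\epsilon)\lambda^*$ and delay $2D$.*

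Put $D_0=\lfloor D/\ell\rfloor$, and take $c$ large enough for Theorem 3 to apply. We need one more estimate, which is proved in Appendix D.

**Lemma 9.** *W.h.p., every node receives at least $(1-\epsilon/4)\mu D$ symbols during $[2D_0,D)$, and no two nodes meet in more than $\ell\rho D/L$ slots of $[0,D)$.*

*Proof of Theorem 4.* Let node $i$ hold $b_i$ packets of the batch, and let $B=\sum_ib_i$. Put $M=L^3$ and $\Lambda=\rho D_0/L^2$. By Poisson tail bounds, w.h.p.
$$B\le(1-\epsilon/2)\mu D,\qquad b_i\le6\lambda^*D+\ell\le\Lambda/M. \tag{8}$$
The last inequality uses $\lambda^*\le d/(N-1)$ and $\Lambda\ge K^2/L^2$. These bounds also hold w.h.p. when we condition on the arrival of a particular packet.

*Reduction to a flow.* Form a graph with vertices $(i,t)$, and with edges of infinite capacity from $(i,t)$ to $(i,t+1)$. Add a source, joined to each $(i,0)$ with capacity $b_i$. Represent each cell in slot $t$ by an edge of capacity one. Its tail is fed by the transmitter's vertex at time $t$. Its head feeds the vertices of all occupants at time $t+1$. The feeding edges have infinite capacity.

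Fix a node $j$, and suppose that there is a flow of value $B$ to $(j,D)$. Forwarding along an integral flow is one choice of coding coefficients under which $j$ decodes. A $B\times B$ determinant of the coefficient vectors at $j$ is thus a nonzero polynomial, of degree at most $BD$, in the random coefficients. By the Schwartz–Zippel lemma, decoding fails with probability at most $BD/q\le N^{-3}$. This reduction is the one in [11], [12]. It remains to show that the flow exists w.h.p.

*Replacing transmitters by marks.* Condition on the arrivals and trajectories. W.h.p. no cell holds more than $\ell$ nodes during the frame. In the first $2D_0$ slots, mark nodes independently with probability $1/\ell$, and let each unit edge be fed by all marked occupants in place of the transmitter.

This change cannot increase the probability of a flow of value $B$. To see this, change one unit edge at a time and condition on all the others. An integral flow uses at most one input of that edge. So either the flow exists without the edge, or it exists exactly when the edge is fed by one of some $k$ occupants. A uniform transmitter is one of them with probability at least $k/\ell$. One of them is marked with probability at most $k/\ell$.

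We may therefore work in the modified graph. If it has no flow of value $B$, the max-flow min-cut theorem gives a cut $(I_t)$, with $j\notin I_D$, that severs fewer than $\sum_{i\in I_0}b_i$ unit edges. In particular, $I_0$ is nonempty. We show that w.h.p. no such cut exists.

*Overlapping classes.* For the analysis, form $K^2$ classes by placing each node in each class independently with probability $1/K$. By the Chernoff bound, w.h.p.:

- every node belongs to at least $K/2$ classes;
- every two nodes share at most $\ell$ classes;
- every two classes intersect.

It follows that any $M$ nodes together belong to at least $MK/2-M^2\ell\ge MK/4$ classes.

If the total number of nodes were Poisson with mean $N$, each class would be a population of density $\rho$. That total equals $N$ with probability $\Theta(N^{-1/2})$. Hence w.h.p. Theorem 3 holds for every class, on both $[0,D_0]$ and $[D_0,2D_0]$.

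Call a class *heavy* if the cut restricted to it has cost at least $\Lambda$ during $[0,2D_0)$, and *light* otherwise. A severed unit edge contributes only to classes that contain two occupants of its cell, so it contributes to at most $\ell^3$ classes. Fewer than $B\le dD$ edges are severed. The number of heavy classes is therefore at most
$$\ell^3dD/\Lambda\le2\ell^4KL^2<MK/4.$$
Consequently, every set of $M$ nodes meets a light class.

Some light class meets $I_0$. If $|I_0|\ge M$, we have just shown this. If $|I_0|<M$, then by (8) fewer than $\Lambda$ edges are severed, and all classes are light.

By Theorem 3, this class is contained in $I_{D_0}$. It intersects every other class, so a second application shows that all light classes are contained in $I_{2D_0}$. Thus fewer than $M$ nodes lie outside $I_{2D_0}$.

*The remaining slots.* By Lemma 9, node $j$ receives at least $(1-\epsilon/4)\mu D$ symbols after time $2D_0$. At most
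$$M\ell\rho D/L=\ell dD/L^2=o(\mu D)$$
of them come from nodes outside $I_{2D_0}$, where we used $\mu\ge d/\ell$. Every other reception corresponds to a severed unit edge. By (8), more than $B$ edges are severed, which is a contradiction.

A union bound over $j$ shows that all nodes decode with probability at least $1-1/N$. Each packet waits at most one frame and is served in the next. ∎

By Theorems 1 and 2, the rate is within a factor $1-\epsilon-o(1)$ of the best possible at any delay. With $D=\lceil T\log^cN\rceil$, the delay is within a polylogarithmic factor of the best possible at any rate.

## VI. A Tradeoff under Inhomogeneous Mobility

Reversibility and uniform density alone are not enough for Theorem 4. In the next example, flooding uses nodes that visit a neighboring region only briefly. A visit is long enough to pass on one packet, but too short to pass on a backlog.

**Theorem 5.** *For infinitely many $N$ there is a symmetric, irreducible, aperiodic mobility with $C=N$, and a number $D_*\ge T$, such that:*

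1. *delay $D_*$ is achievable at some positive rate;*
2. *every scheme with rate at least $N^{-1/14}\lambda^*$ has delay at least $N^{1/14}D_*$.*

*Proof.* Let $k$ be a large multiple of four, and arrange $k$ zones in a line. Each zone has a *hub* of $m=k^{10}$ cells and a *lot* of $k^{12}$ cells. Thus $N=C=k^{11}+k^{13}$. In each slot, nodes move as follows.

- A node in a hub moves to its own lot with probability $1/k$, and to each adjacent hub with probability $k^{-12}$. Otherwise it remains in its hub. In all cases it chooses a uniform cell of the destination.
- A node in a lot moves to a uniform cell of its own hub with probability $k^{-3}$. Otherwise it stays in its cell.

The transition probability between a hub cell and a lot cell of the same zone is $k^{-13}$ in each direction. Hence $P$ is symmetric.

*Fast flooding.* W.h.p. every hub holds $(1+o(1))m$ nodes throughout the first $k^4$ slots. Call a hub *active* if it holds at least $m/2$ informed nodes.

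Suppose that an informed node is in a hub. With probability $1-o(1)$, it and $(1-o(1))m$ others remain there for $\lceil\log^2k\rceil$ slots, during which they follow IID mobility. Until the hub is active, the number of these nodes newly informed in a slot is binomial, with mean at least a constant times the number already informed. So the hub becomes active in this period with probability $1-o(1)$.

An active hub w.h.p. stays active. Indeed, in the next slot its remaining informed nodes occupy at least $m/3$ cells, so each uninformed node there is informed with probability at least $1/3$.

In each slot, an active hub sends an informed node to a given adjacent hub with probability $\Omega(k^{-2})$. Also, every node is in a hub in the next slot with probability at least $k^{-3}$. By repeated trials, each of the following w.h.p. takes at most $k^3\log^2k$ slots: activating the first hub, activating all $k$ hubs, and informing the remaining nodes.

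At a small enough rate, a packet overlaps in time with another with probability at most $1/(2N)$. Flooding then achieves delay $D_*=4k^3\log^2k$.

*A slowly moving cut.* Consider $k/4$ phases of $\Delta=\lfloor k^3/\log^2k\rfloor$ slots each, and let $D'=k\Delta/4$. In phase $p=0,1,\dots$, call the first $k/2+p$ zones *covered*. A node joins the cut as soon as it is in a covered zone or shares a lot cell with a member of the cut.

A *stray* is a member of the cut outside the covered zones. Declare failure if some cell holds more than $\log k$ nodes, or if a stray moves beyond the first uncovered zone. Until failure, each phase starts with no strays.

Let $U_t$ and $Y_t$ count the strays in the hub and in the lot of the first uncovered zone. Set both to zero from the time of failure. Until then, every crossing transmission is made by one of the $U_t$ strays in the hub.

By stationarity, an expected $k^{-2}$ nodes per slot enter this hub from the covered zones. Therefore
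$$\mathbb EU_{t+1}\le(1-1/k)\,\mathbb EU_t+k^{-3}\,\mathbb EY_t+k^{-2}. \tag{9}$$

Let $\Psi_t=Y_t+U_t\log k$. A stray that enters the lot does not increase $\Psi$, since its new cell holds at most $\log k$ nodes. Strays leaving the lot add at most $Y_tk^{-3}\log k$ in conditional expectation. The same bound holds for nodes entering lot cells that already contain a stray, because the hub holds at most $m\log k$ nodes. Hence
$$\mathbb E\Psi_{t+1}\le(1+2k^{-3}\log k)\,\mathbb E\Psi_t+k^{-2}\log k.$$
Within a phase this gives $\mathbb E\Psi_t\le2\Delta k^{-2}\log k\le k$. Then (9) gives $\mathbb EU_t\le2/k$.

A stray thus moves beyond the first uncovered zone with probability at most $D'(2/k)k^{-12}=o(1)$. The occupancy bound holds w.h.p. So with probability $1-o(1)$ there is no failure, and some node in the last zone is outside the cut at time $D'$. This event depends only on the motion. The expected number of crossing transmissions on this event is at most $2D'/k$.

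Suppose that a scheme has delay at most $D'/2$. An expected $\lambda ND'/4$ packets arrive at nodes of $I_0$ during $[0,D'/2]$. Lemma 1 gives
$$\big(\tfrac14-o(1)\big)\lambda ND'\le2D'/k,$$
so $N\lambda\le9/k$. Since $N\lambda^*\to1/e$ and $N\sim k^{13}$, this forces $\lambda<N^{-1/14}\lambda^*$. Finally, $D'/2\ge N^{1/14}D_*$ for large $k$. ∎

## VII. Conclusion

We showed that coded broadcast has nearly no capacity-delay tradeoff under any homogeneous reversible mobility, provided that the density is at most polylogarithmic and that the number of cells and the flooding time are polynomial. The phenomenon observed in [1] therefore does not depend on fast mixing. Without homogeneity it can fail by a polynomial factor, even when the motion is reversible and the density is uniform.

Three questions remain open. We do not know whether the polylogarithmic factor in Theorem 4 can be replaced by a constant depending on $\epsilon$, whether coding is necessary, or whether the theorem extends to networks with polynomially many nodes per cell.

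## Appendix

### A. Proof of Lemma 2

Let $\eta(t)$ be the entropy of $P^t(v,\cdot)$, which does not depend on $v$. For a walk $(X_j)$ started at $v$, the mutual information between $X_j$ and $X_{t+j}$ is $\eta(t+j)-\eta(t)$. Taking $j=1$, the data processing inequality shows that $\eta$ is concave. Thus $\eta(t+j)-\eta(t)\le j\log C/t$, and Pinsker's inequality gives
$$\mathbb E\big\|P^t(X_j,\cdot)-P^{t+j}(X_0,\cdot)\big\|_{TV}\le\sqrt{j\log C/t}. \tag{10}$$

For a stationary walk, $(X_0,X_j)$ and $(X_j,X_0)$ have the same law. Comparing both $P^t(X_0,\cdot)$ and $P^{t+2j}(X_0,\cdot)$ with $P^{t+j}(X_j,\cdot)$, and using homogeneity, we get
$$\big\|P^t(v,\cdot)-P^{t+2j}(v,\cdot)\big\|_{TV}\le2\sqrt{j\log C/t}. \tag{11}$$

Suppose that the walk starts with parity $i$ and has parity $i'$ after $j\le u$ steps. Then $j+i-i'$ is even and lies in $[0,j+1]$. By (10) and (11), the expected $\delta_S$-distance from the initial site is at most $3\sqrt{u\log C/(S-1)}$. This distance therefore exceeds $r/2$ with probability at most
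$$p=6r^{-1}\sqrt{u\log C/(S-1)}.$$

If the distance ever exceeds $r$, then the final site is more than $r/2$ away either from the initial site or from the site where this first happened. By the strong Markov property, the probability is at most $2p\le r^{-1}\sqrt{\ell u/S}$. ∎

### B. Proof of Lemma 3

Put $R=2KL$, so that $Q=R^{23}$ and $G\ge d\tau/R$. If $\tau<R^{20}$, both claims are immediate. Otherwise let
$$s=\lfloor\tau/R^{20}\rfloor,\qquad s_1=\lfloor\tau/(100R)\rfloor.$$
We prove two statements about an interval of $s$ slots.

(a) W.h.p. every chain in it has at most $\ell R^2$ handovers.

(b) Flooding from node 1 reaches $O(R^2)$ nodes in expectation.

A window is covered by at most $3R^{20}$ such intervals, so (a) gives the first claim. By (b) and symmetry, node 2 is reached in $s$ slots with probability $o(1)$. Hence $T>s$, which gives the second claim.

*Case 1: $h(2s_1)\le d/(2R)$.* Then
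$$g(s_1)\ge G-\tau h(2s_1)\ge d\tau/(2R)\ge50ds_1.$$
Fix the nodes of a chain and take each handover as early as possible. The handover times are stopping times, and the next node is always independent and stationary. By (3), each further handover has conditional probability at most $2s_1/(Cg(s_1))\le1/(25N)$. The expected number of node sequences that form a chain with $k$ handovers from a given node is at most $25^{-k}$. This proves (a) and (b).

*Case 2: $h(2s_1)>d/(2R)$.* Measure distances by $\delta_S$ with $S=\lfloor s_1/\ell\rfloor$. If $(v',i')$ is within $1/2$ of $(v,i)$, then by (2),
$$P^{2s_1+i-i'}(v',v)\ge h(2s_1)-\tfrac12h(2s_1-S)\ge\tfrac14h(2s_1).$$
Summing over $v'$ shows that a ball of radius $1/2$ has at most $8R/d$ sites of each parity.

By Lemma 2, a node that visits a ball of radius $1/4$ ends the interval in the concentric ball of radius $1/2$ with probability at least $1/2$. A given node therefore visits the smaller ball with probability at most $16R/N$. W.h.p. every ball of radius $1/4$ has fewer than $R^2$ visitors.

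Put $r=1/(100R^2)$. Divide a chain into *legs* at its handovers, with the first leg beginning at the start of the interval. Call a leg *long* if its end sites are more than $2r$ apart, and *short* otherwise. By the bound on visitors, a run of consecutive short legs has fewer than $R^2$ legs, and its handover sites stay within $1/50$ of its start.

We attach a sequence of *centers* to the chain. The first center is its initial site. Suppose that the current center is within $r$ of the start of the current, possibly empty, run of short legs. The node of the next long leg then visits the ball of radius $1/4$ around this center. From its first visit, record successive sites at distance more than $r$ from the previously recorded site, beginning with the site of that visit. Since the leg is long, at least one noninitial site is recorded by its end. Take the last one as the next center. It is within $r$ of the end of the leg.

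By Lemma 2, each further site is recorded with conditional probability at most $r^{-1}\sqrt{\ell s/S}\le R^{-2}$. Given a center, the expected number of choices of a new node and a noninitial recorded site is therefore at most $16R\cdot2R^{-2}\le1/4$. Distinct nodes are independent, so the expected number of sequences of $k$ such choices from a fixed site is at most $4^{-k}$. W.h.p. no site has a sequence of length $\ell$. Every chain then has fewer than $\ell$ long legs, which proves (a).

For (b), condition on the initial site of node 1. Only the first choice can use node 1, and this adds at most $2R^{-2}$ to its expectation. The expected number of possible centers is thus at most two. Every node reached visits the ball of radius $1/4$ around one of them, which proves (b). ∎

### C. Proof of Lemma 4

Let $u=\tau\lfloor t/((H+2)\tau)\rfloor$, so that $u\ge t/(2H)$. A *comb* is a sequence of windows $\omega_0,\dots,\omega_H$, spaced $u$ apart, with $\omega_0$ starting in $[t_0,t_0+u)$. There are $u/\tau$ disjoint combs, all inside the interval. Fewer than half of them contain a blocked window.

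We show that a fixed comb carries a sequence of links from $a$ to $b$ with probability $1-O(\ell/H)$. By Markov's inequality, at least half of the combs then do so with probability $1-O(\ell/H)$, which proves the lemma.

Let $U_k(\gamma,\gamma')$ count the slots of $\omega_k$ in which $\gamma$ is marked and meets $\gamma'$. Put
$$f_k=\frac{\ell U_k}\tau\,\mathbf 1\{G/A\le U_k\le GA\},\qquad Y=(\rho')^{-H}\sum_{\gamma_1,\dots,\gamma_H}\ \prod_{k=0}^Hf_k(\gamma_k,\gamma_{k+1}).$$
Here $\gamma_0=a$, $\gamma_{H+1}=b$, and $\gamma_k$ ranges over population $k$. If $Y>0$, the required links exist. Write $t^*=t+\sigma+\sigma'$.

*First moment.* Drop the indicators and expand each $U_k$ as a sum over slots. The factor $\ell$ cancels the probability of a mark, and the transition probabilities compose. The resulting expectation is $P^{t^*}(v,v)=h(t^*)$.

The loss from indicator $k$ is at most $(P^{j}EP^{j'})(v,v)$ for suitable $j,j'$ with $j+j'=t^*-\tau$. Here $E(z,z')$ is the $\nu\times\nu$ integral of $\ell U_k/\tau-f_k$ over pairs in which $\gamma$ starts the window at $z$ and $\gamma'$ ends it at $z'$. By (3),
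$$\frac1C\sum_{z,z'}E(z,z')\le\frac{\ell C}\tau\Big(\frac GA\cdot\frac{2\tau}{CG}+\frac1{GA}\cdot\frac{2\tau G}C\Big)=\frac{4\ell}A.$$
The matrix $E$ is nonnegative and invariant under the symmetries of $P$. So $P^jEP^{j'}$ has a constant diagonal, and
$$(P^jEP^{j'})(v,v)=\frac1C\,\mathrm{tr}\big(EP^{t^*-\tau}\big)\le\frac{4\ell}A\,h(t^*-\tau).$$
Summing over $k$ and using (2) gives $\mathbb EY\ge(1-1/H)h(t^*)$.

*Second moment.* Classify pairs of node sequences by the set of intermediate positions at which they use the same node. A set of size $m$ contributes a factor $(\rho')^{-m}$. The shared nodes, together with $a$ and $b$, divide the second sequence into $m+1$ stretches. Let these contain $j_0,\dots,j_m$ unshared nodes, so that $\sum j_i=H-m$.

Fix the first sequence and integrate over the unshared nodes of the second. A stretch with no unshared node contributes at most $\varphi(0)=\ell GA/\tau$. A stretch with $j\ge1$ unshared nodes that starts at $\gamma_k$ contributes at most $\varphi(j)=h(ju-\tau)$, multiplied by $\ell/\tau$ times the number of marks of $\gamma_k$ in $\omega_k$.

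Now drop the indicators of the first sequence and integrate over it. Given one specified mark, a window has at most $1+\tau/\ell$ marks in expectation. Marks are independent across nodes and independent of positions. This integral, including the mark factors, is therefore at most $h(t^*)(1+\ell/\tau)^{H+1}$.

By (4), both $\varphi(0)$ and $\varphi(1)$ are at most $\rho'/H^2$. Log-convexity gives $\varphi(j)\varphi(j')\le\varphi(1)\varphi(j+j'-1)$ for $j,j'\ge1$. Merging the nonempty stretches and applying (2), we obtain
$$\prod_i\varphi(j_i)\le\Big(\frac{\rho'}{H^2}\Big)^mh\big(\max\{0,(H-2m)u-\tau\}\big)\le\Big(\frac{\rho'}{H^2}\Big)^mC^{(2m+10)/H}h(t^*).$$
Summing over the sets of shared positions gives
$$\mathbb EY^2\le h(t^*)^2\,(1+\ell/\tau)^{H+1}\,C^{10/H}\big(1+C^{2/H}H^{-2}\big)^H=\big(1+O(\ell/H)\big)h(t^*)^2.$$
Chebyshev's inequality now yields $\mathbb P[Y=0]=O(\ell/H)$. ∎

### D. Proof of Lemma 9

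We use the following concentration bound from [20]. Let $F\ge0$ be a function of independent variables. Suppose that there are functions $F_i$, not depending on variable $i$, with $0\le F-F_i\le\Delta$ and $\sum_i(F-F_i)\le F$. Then
$$\mathbb P[F\le\mathbb EF-x]\le\exp\big(-x^2/(2\Delta\,\mathbb EF)\big). \tag{12}$$

Condition on the trajectory of node $j$. From any position and time, the expected number of further meetings of another node with this trajectory is at most $\sum_{s<D}h(s)\le2g(D)$. By Markov's inequality and the strong Markov property, the number of meetings w.h.p. does not exceed $\Delta=\ell g(D)$. Since $g(t)/t$ is nonincreasing, (4) gives $\Delta\le\ell\rho D/L$. This proves the second claim.

Discard every node that meets $j$ more than $\Delta$ times. Let $k_t$ count the remaining other nodes in the cell of $j$ at time $t$, and put
$$F=\sum_{2D_0\le t<D}\frac{k_t}{k_t+1}.$$
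Let $F_i$ be the same sum with node $i$ removed. Then $0\le F-F_i\le\Delta$, and concavity of $k/(k+1)$ gives $\sum_i(F-F_i)\le F$.

W.h.p. no node is discarded, so $\mathbb EF=(1-o(1))\mu D$. Also, $\mu D/\Delta\ge KL/\ell^2$. By (12), w.h.p. $F\ge(1-\epsilon/8)\mu D$.

Given all trajectories, the receptions of $j$ in different slots are independent, with total mean at least $F$. The Chernoff bound completes the proof. ∎
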